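# Doubly Robust and Efficient Causal Inference Without the Assumption of No Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2006) showed that, under no confounding, a mean potential outcome can be estimated with optimal use of control variates if a propensity score model is correct, and at the root-$n$ rate if either that model or a regression model is correct. We extend these conclusions to the sharp bounds in his sensitivity model, at every level $\Lambda\ge1$ of unmeasured confounding. The bounds involve a third unknown function, a conditional quantile. Our confidence limit is uniformly asymptotically valid if either of the first two models is correct, however the quantile is fitted. Both models may be nonlinear or nonparametric. If a quantile model is also correct, then the studentized estimator is asymptotically normal about the sharp bound, with no density, margin, or uniqueness condition. It is efficient when the quantile is unique, even if one of the first two models is wrong. For finite lists of candidate functions we determine the minimax rate, including its dependence on $\Lambda-1$. We also disprove Tan's conjecture that his extremal distribution converges at the root-$n$ rate.

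KEY WORDS: Causal inference; Defensive forecasting; Double robustness; Minimax rate; Propensity score; Sensitivity analysis.

## 1. INTRODUCTION

An observational comparison of treatments can go wrong in two ways. A working model can be misspecified, and a confounder can be left unmeasured. Tan (2006) addressed these dangers separately. His main results (Theorems 4 and 5) give first-order expansions for a likelihood estimator and a regression estimator. Both are optimal among control variate estimators under a propensity score model, and the second is doubly robust. Under confounding the same expansions hold (his Theorem 7), but their center is no longer a causal mean. For that case he bounded an odds ratio by $\Lambda$ and computed extreme values by linear programming, leaving the asymptotics as a conjecture. In this article we give one theory for all $\Lambda\ge1$.

Much is now known when there is no confounding ($\Lambda=1$). Cao, Tsiatis, and Davidian (2009), Tan (2010), and Han and Wang (2013) refined the parametric estimators. Vermeulen and Vansteelandt (2015), Benkeser, Carone, van der Laan, and Gilbert (2017), and van der Laan, Luedtke, and Carone (2024) obtained doubly robust inference by making the residuals of each fit orthogonal to the possible errors of the other. Gu, Yin, Cai, and Fan (2026) showed that the stochastic error of a general regression class need enter only through its square. Gu (2026) and Hu and Simchi-Levi (2026) found the sharp two-model rates in partially linear models. Our contribution concerns $\Lambda>1$, where the estimand is a nonlinear and generally nondifferentiable functional of the outcome distribution.

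For $\Lambda>1$, Zhao, Small, and Bhattacharya (2019) gave conservative intervals under a propensity score model, and Dorn and Guo (2023) identified the sharp bounds through conditional quantiles. The closest works to ours are the following two.

- Dorn, Guo, and Kallus (2025) constructed point estimators that stay conservative when the quantile fit and one other fit are wrong. Their confidence intervals require the product of the propensity score and regression errors to be $o_p(n^{-1/2})$. Their efficiency theory uses density or margin conditions.
- Tan (2024) obtained intervals for relaxed bounds that are valid under a logistic propensity score model, and doubly robust when the regression model is linear.

In both works, the regression to be modeled is that of an outcome transformed by the *fitted* quantile or its limit. If the quantile fit is wrong, then a correct model for the population function that defines the sharp bound does not meet this requirement.

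In Section 3 we require only that the propensity score or that population function lie in a class with a finite entropy integral. The other function is unmodeled, and the quantile fit is arbitrary. A wrong quantile fit then misspecifies the regression model, but it also shifts the estimator in the conservative direction. The main step is to fit the models so that the shift dominates the harm. In Section 4 we prove matching lower bounds and give a counterexample to Tan's conjecture. Proofs are in the Appendix.

## 2. CAUSAL MODEL

*Data.* Let $Y_0,Y_1$ be potential outcomes, $T$ a binary treatment, $X$ a Euclidean covariate, and $Y=Y_T$. We observe $n\ge2$ independent copies $O_i$ of $O=(X,T,Y)$. Fix an arm $t$, and write
$$I=1\{T=t\},\qquad \pi(x)=P(I=1\mid X=x),\qquad m(x)=E(Y\mid I=1,X=x).$$

*Bounded Confounding.* Tan's (2006) model states that the density $\lambda(x,y)$ of $P(Y_t\mid I=0,X=x)$ with respect to $P(Y_t\mid I=1,X=x)$ lies in $[\Lambda^{-1},\Lambda]$. Define
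$$\ell(y,q)=q+\Lambda(y-q)_+-\Lambda^{-1}(q-y)_+,\qquad L(x,q)=E\{\ell(Y,q)\mid I=1,X=x\},$$
$$b(x)=\min_qL(x,q),\qquad \Delta(x,q)=L(x,q)-b(x)\ge0 .$$
The function $\ell$ is convex and $(\Lambda-1)$-Lipschitz in $q$. For $\Lambda>1$, the minimizers of $L(x,\cdot)$ are the conditional quantiles $Q(x)$ of order $\tau=\Lambda/(\Lambda+1)$. For $\Lambda=1$, we have $b=m$ and $\Delta=0$.

*Sharp Bounds.* Because $\lambda$ has conditional mean 1 and $q+\lambda(y-q)\le\ell(y,q)$,
$$E(Y_t)\le\theta:=E\{IY+(1-I)b(X)\}.$$
Equality is attained by a $\lambda$ equal to $\Lambda$ above $Q(x)$ and $\Lambda^{-1}$ below it (Dorn and Guo 2023; Dorn et al. 2025). Lower bounds follow by changing the sign of $Y$. A bound on $E(Y_1)-E(Y_0)$ follows by changing the sign in arm 0 and adding the two values of $\theta$. Theorems 2, 3, and 5 cover such a sum. In that case each arm has its own models and fits, the hypotheses apply to each arm, and $\theta$ and the quantities $\varphi_i$ and $D$ below denote sums over arms.

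*Regularity.* For a known $\delta\in(0,1/10]$, assume throughout that
$$\Lambda\le\delta^{-1},\qquad \delta\le\pi\le1-\delta,\qquad E(e^{\delta Y^2}\mid T,X)\le2. \tag{1}$$
Then $|Q|\le\delta^{-1}$. For $|q|\le\delta^{-1}$ we have $|L|\le3\delta^{-2}$ and $\Delta\le2(\Lambda-1)/\delta$. For normal approximations we also use
$$E\{\operatorname{var}(Y\mid I=1,X)\}\ge\delta. \tag{2}$$
The letter $C$ denotes positive constants depending only on $\delta$.

*Working Models.* A library is a countable list of classes of measurable functions, with masses $\nu>0$ that sum to at most 1. A propensity class takes values in $[\delta,1-\delta]$, and a regression class in $[-3\delta^{-2},3\delta^{-2}]$. Let $N(\varepsilon)$ be the size of a smallest $\varepsilon$-net of a class in the supremum norm, with centers in the class. We require
$$J(\sigma)=\int_0^\sigma\big[\log\{N(\varepsilon)(e+\varepsilon^{-1})/\nu\}\big]^{1/2}d\varepsilon<\infty .$$
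The *radius* of the class is the positive solution $r$ of $J(r)=\sqrt n\,r^2$. Note that $r\ge n^{-1/2}$.

We say that *model S* holds at radius $r$ if $\pi$ belongs to a propensity class of radius at most $r$. We say that *model R* holds at radius $r$ if $b$ belongs to a regression class of radius at most $r$.

Every fixed class has $\sqrt n\,r^2=J(r)\to0$. Examples are Lipschitz parametric families with a bounded parameter, and Hölder balls on a cube with smoothness above half the dimension. The propensity score models in Tan's Theorem 4 are included by listing the rational balls on which $\partial\pi/\partial\gamma$ is bounded and truncating to $[\delta,1-\delta]$. The library may also change with $n$. A class of $N$ functions has $r^2\le C\log(Nn/\nu)/n$.

## 3. ESTIMATION UNDER CONFOUNDING

For fitted values $(p,g,q)$ of $(\pi,b,Q)$, we use the estimating function of Dorn et al. (2025) and Tan (2024), written as
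$$\varphi(O;p,g,q)=IY+(1-I)g+I\,\frac{1-p}{p}\{\ell(Y,q)-g\}.$$
Define the residual vector $R=(R^{(1)},R^{(2)})^\top=\big(I-p,\ I\{\ell(Y,q)-g\}\big)^\top$. Then
$$\begin{aligned}
\varphi(O;p,g,q)-\varphi(O;\pi,g,q)&=(p^{-1}-\pi^{-1})R^{(2)},\\
\varphi(O;p,g,q)-\varphi(O;p,b,q)&=p^{-1}(b-g)R^{(1)}.
\end{aligned}\tag{3}$$

We process the units in order. Let $\mathcal F_i=\sigma(O_1,\ldots,O_i)$. Step $i$ has three parts.

1. From $\mathcal F_{i-1}$, compute a weight $\omega_i$ and a function $\hat Q_{i-1}$ with values in $[-\delta^{-1},\delta^{-1}]$. Any method may be used for $\hat Q_{i-1}$.
2. Read $X_i$, put $q_i=\hat Q_{i-1}(X_i)$, and compute $(p_i,g_i)$.
3. Read $(T_i,Y_i)$ and record $\varphi_i=\varphi(O_i;p_i,g_i,q_i)$.

Write $\tilde E$ for the average over $i=1,\ldots,n$, and $\|a\|^2=\tilde E|a|^2$. The estimator and its standard error are
$$\hat\theta=\frac{\tilde E(\omega\varphi)}{\tilde E(\omega)},\qquad \mathrm{se}=\frac1{\sqrt n\,\tilde E(\omega)} .$$

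The weights stabilize the variance, an idea due to Luedtke and van der Laan (2016). We compute them by feedback. Let $c_1=0$, and let $c_i$ be the mean of $\varphi_1,\ldots,\varphi_{i-1}$ projected onto $[-8\delta^{-2},8\delta^{-2}]$, an interval that contains $\theta$. Put $S_i=(\varphi_i-c_i)^2$ and $v_+=\delta^{-2}$. Because $S_i\le C(1+Y_i^2)$, there is a constant $v_-\in(0,v_+)$, depending only on $\delta$, with $v_-E(S_i\mid\mathcal F_{i-1})\le1$. Starting at $\Gamma_0=0$, let $v_i$ be the projection of $\Gamma_{i-1}$ onto $[v_-,v_+]$, and set
$$\omega_i=\sqrt{v_i},\qquad \Gamma_i=\Gamma_{i-1}+n^{-1/2}(1-v_iS_i).$$

### 3.1 Fitted Values

Tan's likelihood estimator solves finitely many constraints exactly. We solve countably many approximately. For a member $u$ of a class, define two test functions of $(x,\omega,p,g)$:
$$\begin{array}{lll}
H_1(u)=(u-p,\ 0)^\top,& H_2(u)=\big(0,\ \omega(p^{-1}-u^{-1})\big)^\top&\text{for a propensity class},\\[2pt]
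H_1(u)=(0,\ u-g)^\top,& H_2(u)=\big(\omega(u-g)/p,\ 0\big)^\top&\text{for a regression class}.
\end{array}$$
The first checks the fit. The second measures a difference in (3).

For each class, fix smallest $2^{-l}$-nets $\mathcal N_l$, $l\ge0$. For $e=1,2$ and each $l$, divide mass $\nu2^{-l}/8$ equally among the functions $H_e(u)$, $u\in\mathcal N_l$. Divide the same mass equally among the differences $H_e(u)-H_e(u')$, $(u,u')\in\mathcal N_{l+1}\times\mathcal N_l$. This gives a list of functions $h_j$ with masses $w_j$, where $\sum w_j\le1$.

For each $j$, each integer $k\ge0$, and each sign, let
$$\kappa_{jk}=\log(2^{k+2}/w_j),\qquad z=\pm2^k(\kappa_{jk}/n)^{1/2}h_j,\qquad W_0(z)=e^{-\kappa_{jk}}.$$
Let $F=[\delta,1-\delta]\times[-3\delta^{-2},3\delta^{-2}]$, and write $z_i(f)=z(X_i,\omega_i,f)$ for $f\in F$. With $A=A(\delta)$ the constant in (A.1), put
$$G_i(f)=\sum_zW_{i-1}(z)\,z_i(f)\,e^{-A|z_i(f)|^2}.$$
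Define $f_i=(p_i,g_i)$ as the lexicographically smallest solution of
$$f=\operatorname{proj}_F\{f+G_i(f)\}, \tag{4}$$
and update
$$W_i(z)=W_{i-1}(z)\exp\{z_i(f_i)^\top R_i-A|z_i(f_i)|^2\}.$$

This is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005; see also Farina and Perdomo 2026). Mixing over scales and chaining are also established tools of sequential prediction (Koolen and van Erven 2015; Gaillard and Gerchinovitz 2015).

**Theorem 1.** Almost surely, (4) has a solution at every step. There is a random variable $\zeta\ge1$ with $E\zeta^2\le5$ such that, for every class, every member $u$, and $e=1,2$,
$$|\tilde E\{H_e(u)^\top R\}|\le C\zeta\,r(r+\sigma).$$
Here $r$ is the radius of the class, and $\sigma$ is $\|u-p\|$ for a propensity class and $\|u-g\|$ for a regression class.

### 3.2 Arbitrary Quantile Fit

The loss due to the quantile fit is
$$D=\frac1n\sum_{i=1}^n\Delta(X_i,q_i)\ge0 .$$
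Our main result shows that this loss can move the estimator only upward, apart from a term of order $r^2$.

**Theorem 2.** Assume that model S or model R holds at radius $r$. For every quantile fit and every $n$,
$$\tilde E(\omega)(\hat\theta-\theta)=\tilde E(\omega\xi)+B,\qquad C^{-1}D-Ur^2\le B\le CD+Ur^2 .$$
Here $E(\xi_i\mid\mathcal F_{i-1})=0$, $\xi_i$ is $\mathcal F_i$-measurable, $|\xi_i|\le C(1+|Y_i|)$, and $U\ge0$ has $EU\le C$. In particular,
$$E(\theta-\hat\theta)_+\le C(n^{-1/2}+r^2),\qquad E|\hat\theta-\theta|\le C(n^{-1/2}+r^2+ED).$$

The delicate case is model R. The residuals draw $g$ toward $b+\Delta$ rather than $b$, so neither $p$ nor $g$ need be consistent. Theorem 1 limits the resulting error to order $r^2+r\sqrt D$. The upward shift has order $D$, and so absorbs the second term at a further cost of order $r^2$.

**Theorem 3.** Consider any sequence of distributions, libraries, and quantile fits such that (2) holds and model S or model R holds at radius $r_n$, with $\sqrt n\,r_n^2\to0$. Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$.

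(a) $\liminf_nP(\theta\le\hat\theta+z_\alpha\,\mathrm{se})\ge1-\alpha$.

(b) If also $\sqrt n\,ED\to0$, then $(\hat\theta-\theta)/\mathrm{se}$ converges in distribution to $N(0,1)$.

Because the sequence is arbitrary, coverage in (a) is uniform over the union of the two models. The analyst need not know which one holds, and the quantile fit need not converge. At $\Lambda=1$, part (b) always applies.

### 3.3 Correct Quantile Model

Let $\mathcal Q$ be a pointwise measurable class of functions into $[-\delta^{-1},\delta^{-1}]$, with
$$J_{\mathcal Q}=\int_0^1\Big\{1+\sup_{P'}\log N(\varepsilon,\mathcal Q,L_2(P'))\Big\}^{1/2}d\varepsilon<\infty .$$
The supremum of the covering numbers is over finitely supported distributions. Vapnik–Chervonenkis classes qualify. *Model Q* states that $\mathcal Q$ contains a conditional $\tau$-quantile function.

**Theorem 4.** For $k\ge1$, let $\hat Q_k$ minimize $\sum_{i\le k}I_i\ell\{Y_i,u(X_i)\}$ over $u\in\mathcal Q$, to within $\Lambda-1$.

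(a) $ED\le C\big[\inf_{u\in\mathcal Q}E\Delta\{X,u(X)\}+(\Lambda-1)J_{\mathcal Q}\,n^{-1/2}\big]$.

(b) For fixed $\Lambda$ and $\mathcal Q$, and every fixed distribution satisfying model Q, $\sqrt n\,ED\to0$.

Under model Q and either of models S and R, Theorem 3(b) therefore gives two-sided intervals for the sharp bound. The outcome may be discrete, continuous, or mixed, and the quantile need not be unique.

Call a library *complete* if its one-member classes of each type are dense, in $L_2$ of every covariate distribution, among functions with the stated range. Any library can be completed by halving its masses and appending the truncated rational step functions on rational boxes.

**Theorem 5.** Fix $\Lambda$, a complete library, and a distribution satisfying (2) and either model S or model R. Assume that $\sqrt n\,ED\to0$, and that either $\Lambda=1$ or the conditional $\tau$-quantile is almost surely unique. Let $\varphi^*=\varphi\{O;\pi(X),b(X),Q(X)\}$. Then
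$$\hat\theta=\tilde E(\varphi^*)+o_p(n^{-1/2}),\qquad n\,\mathrm{se}^2\to\operatorname{var}(\varphi^*)\ \text{ in probability}.$$

The function $\varphi^*-\theta$ is the efficient influence function derived by Dorn et al. (2025) under their regularity conditions. At $\Lambda=1$ it equals $m+I(Y-m)/\pi-\theta$. Under model S the asymptotic variance is then at most that in Tan's Theorem 4, and is strictly smaller unless his condition R holds for the arm in question. Tan's expansion is pointwise in the distribution, and so are Theorems 4(b) and 5.

For a binary outcome, as in Tan's application, no new modeling is needed. There
$$b=\min\{\Lambda m,\ 1-(1-m)/\Lambda\},\qquad Q=1\{m>1/(\Lambda+1)\}.$$
A logistic model for $m$ with bounded regressors thus supplies both model R and model Q, the latter being a class of half-space indicators. With the usual two logistic models, the upper limit is valid at each $\Lambda$ if either model is correct. The two-sided interval is asymptotically exact if the outcome model is correct, even when $m(X)=1/(\Lambda+1)$ with positive probability.

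## 4. LIMITS OF ESTIMATION

### 4.1 Minimax Rate

Take $t=1$ and integers $N,N'\ge2$. Suppose that we are given at most $N+1$ candidates for $\pi$, at most $N+1$ for $b$, and at most $N'$ for $Q$. Consider the distributions satisfying (1) for which the third list and at least one of the first two contain a correct function. Let $\mathfrak R_n$ be the supremum, over such lists, of the minimax mean absolute error for $\theta$.

**Theorem 6.** Up to factors depending only on $\delta$,
$$\mathfrak R_n\asymp\frac1{\sqrt n}+\min\Big(1,\frac{\log N}n\Big)+(\Lambda-1)\min\Big(1,\sqrt{\frac{\log N'}n}\Big),$$
and $\hat\theta$ attains this rate. The second term is necessary even if $Q$ is known. The third is necessary even if $\pi$ is known and $b$ is one of two given constants.

For fixed $\Lambda>1$, the worst-case root-$n$ rate thus survives $e^{O(\sqrt n)}$ candidates for $\pi$ and $b$, but only boundedly many for $Q$. Letting $N$ or $N'$ grow without limit gives the negative entries in Table 1.

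*Table 1. What Correct Models Allow When $\Lambda>1$*

| Correct models | Upper confidence limit | Uniform root-$n$ estimation of $\theta$ |
|---|---|---|
| S or R | Valid | Impossible, even with both |
| Q, and S or R | Valid | Attained |
| Q only | Cannot be both uniformly valid and consistent | Impossible |

### 4.2 Linear Programming

Let $\hat G$ be Tan's weighted empirical distribution of $(X,Y)$ on the treated units. It estimates $H=P(Y\mid T=1,X)P(X)$. For a vector $h$ of constraint functions that includes 1 and the propensity score, let $\hat\lambda$ maximize $\int y\lambda\,d\hat G$ subject to
$$\int h\lambda\,d\hat G=\int h\,d\hat G,\qquad \Lambda^{-1}\le\lambda\le\Lambda .$$
Let $\lambda^*$ solve the same problem under $H$. Tan (2006, sec. 4.2) conjectured weak convergence of $\hat\lambda\,d\hat G$ to $\lambda^*dH$ at rate $n^{-1/2}$. Without further conditions, this rate fails even for the second moment of a bounded outcome.

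**Theorem 7.** For every $\Lambda>1$ there is a distribution with a known propensity score in $[1/4,3/4]$, bounded $X$ and $Y$, and a bounded conditional density of $Y$, together with three constraint functions, such that $\lambda^*$ is unique and every choice of $\hat\lambda$ satisfies
$$\sqrt n\Big(\int y^2\hat\lambda\,d\hat G-\int y^2\lambda^*\,dH\Big)\to\infty\quad\text{in probability}.$$
The same holds with $\pi+(1-\pi)\lambda$ in place of $\lambda$, which gives the implied distribution of $Y_1$.

Our estimator recovers the root-$n$ rate for the extremal distribution of $Y_1$. If $f$ is nondecreasing and 1-Lipschitz with $f(0)=0$, then the $\lambda$ attaining the sharp bound for $Y$ also attains it for $f(Y)$, with quantile $f(Q)$. Under models S and Q, apply Theorems 2 and 4(a) to $f(Y)$ and the class $f\circ\mathcal Q$. They give a root-$n$ estimator of the extremal value of $Ef(Y_1)$. Linear combinations cover every Lipschitz $f$. Both models hold in the example of Theorem 7, and there $\lambda^*$ attains the sharp bound.

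## 5. SUMMARY

The double robustness and efficiency that Tan established under no confounding have counterparts at every level of bounded confounding. Validity needs a model for the propensity score or for the regression function $b$. Root-$n$ sharpness needs a quantile model as well.

There are costs. We assume sub-Gaussian outcomes and a known $\delta$, which Tan's estimators do not need. Our estimator depends on the order of the units and is not a weighted empirical distribution. Its definition involves sums over nets, and we claim no efficient algorithm and report no numerical study. Its efficiency refers to the nonparametric bound, which an estimator relying on model R can improve upon when that model holds.

## APPENDIX: PROOFS

Write $\bar R_i=E(R_i\mid\mathcal F_{i-1},X_i)$, so that
$$\bar R=\big(\pi-p,\ \pi(b+\Delta-g)\big)^\top .$$
Because $|R|\le C(1+|Y|)$, there is $M=M(\delta)$ such that $E(e^{|Z|^2/M^2}\mid\mathcal F_{i-1},X_i)\le2$ for both $Z=R_i$ and $Z=R_i-\bar R_i$. We use the inequalities
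$$e^y\le1+y+\tfrac12y^2e^{|y|},\qquad |z||Z|\le\frac{|Z|^2}{2M^2}+\frac{M^2|z|^2}2,\qquad \frac{|Z|^2}2\le M^2e^{|Z|^2/(2M^2)}.$$
Conditionally on $(\mathcal F_{i-1},X_i)$, and with $A=3M^2$, they give
$$Ee^{z^\top Z}\le z^\top EZ+1+2M^2|z|^2e^{M^2|z|^2/2}\le z^\top EZ+e^{A|z|^2}. \tag{A.1}$$

### Proof of Theorem 1

Let $K_i=\sum_zW_i(z)$, so $K_0\le1$. Suppose that $K_{i-1}<\infty$. Since $|z|e^{-A|z|^2}$ is bounded, the series for $G_i$ converges uniformly and $G_i$ is continuous. Brouwer's theorem gives a solution of (4), and the solution set is compact.

At a solution, a coordinate of $G_i(f_i)$ can be positive only if that coordinate of $f_i$ is at its upper endpoint, and negative only if it is at its lower endpoint. Because $(\pi,L)\in F$, the corresponding coordinate of $\bar R_i$ is nonpositive in the first case and nonnegative in the second. Thus $G_i(f_i)^\top\bar R_i\le0$. By (A.1),
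$$E(K_i\mid\mathcal F_{i-1},X_i)\le K_{i-1}+G_i(f_i)^\top\bar R_i\le K_{i-1}.$$
By induction the procedure is well defined and $EK_n\le1$. Put $\zeta=1+\log^+K_n$. Then $P(\zeta>1+x)\le e^{-x}$, so $E\zeta^2\le5$.

Apply $\log W_n(z)\le\log K_n$ with both signs. Since $\kappa_{jk}\ge1$, for all $j$ and $k$,
$$|\tilde E(h_j^\top R)|\le(\kappa_{jk}/n)^{1/2}\big(\zeta2^{-k}+A2^k\|h_j\|^2\big). \tag{A.2}$$

Fix $u$ and $e$. If $\sigma=0$, there is nothing to prove. Otherwise let $l$ be the least nonnegative integer with $2^{-l}\le\sigma$. Then $\sigma\le C2^{-l}$. Choose $u_k\in\mathcal N_k$ within $2^{-k}$ of $u$, and expand
$$H_e(u)=H_e(u_l)+\sum_{k\ge l}\{H_e(u_{k+1})-H_e(u_k)\}.$$
The series converges uniformly. A term at level $k$ has norm at most $C2^{-k}$ and mass at least $\nu2^{-k-3}N(2^{-k-1})^{-2}$. Apply (A.2) to it with the same $k$. Summing and comparing with the integral gives
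$$|\tilde E\{H_e(u)^\top R\}|\le\frac{C\zeta}{\sqrt n}\sum_{k\ge l}2^{-k}\big[\log\{2^{2k+5}N(2^{-k-1})^2/\nu\}\big]^{1/2}\le\frac{C\zeta J(\sigma)}{\sqrt n}.$$
Finally, $J$ is increasing and $J(\sigma)/\sigma$ is nonincreasing, so $J(\sigma)\le\sqrt n\,r(r+\sigma)$. ∎

### Proof of Theorem 2

It suffices to treat one arm and add. We use only that $\omega_i$ is $\mathcal F_{i-1}$-measurable and lies between two positive constants. The letter $U$ denotes nonnegative variables with $EU\le C$, which may change between occurrences.

Let $h_i$ be measurable with respect to $(\mathcal F_{i-1},X_i)$. By (A.1), the variable $\exp\sum_i\{-sh_i^\top(R_i-\bar R_i)-As^2|h_i|^2\}$ has mean at most 1. Taking $s=\delta/(4A)$ and logarithms gives
$$\tilde E(h^\top\bar R)\le\tilde E(h^\top R)+\delta\|h\|^2/4+U/n. \tag{A.3}$$

Under model S, let $u=\pi$, $\sigma=\|\pi-p\|$, and $\varphi^\circ=\varphi(O;\pi,g,q)$. Then $\tilde E\{H_1(u)^\top\bar R\}=\sigma^2$.

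Under model R, let $u=b$, $\sigma=\|b-g\|$, and $\varphi^\circ=\varphi(O;p,b,q)$. Then
$$\tilde E\{H_1(u)^\top\bar R\}=\tilde E\{\pi(b-g)(b-g+\Delta)\}\ge\delta\sigma^2-\sigma\|\Delta\|.$$

Since $0\le\Delta\le C$, we have $\|\Delta\|^2\le CD$. In either case, (A.3) and Theorem 1 yield
$$\tfrac34\delta\sigma^2\le C\sigma\sqrt D+C\zeta r(r+\sigma)+U/n .$$
Because $r^2\ge1/n$, it follows that
$$\sigma^2\le Ur^2+CD. \tag{A.4}$$
By (3), $\omega(\varphi-\varphi^\circ)=H_2(u)^\top R$. A second use of Theorem 1 gives
$$|\tilde E\{\omega(\varphi-\varphi^\circ)\}|\le Ur^2+C\zeta r\sqrt D. \tag{A.5}$$

Direct calculation shows that
$$E(\varphi_i^\circ\mid\mathcal F_{i-1},X_i)=\{\pi m+(1-\pi)b\}(X_i)+a_i\Delta_i,$$
where $a=1-\pi$ under model S and $a=\pi(1-p)/p$ under model R. In both cases $\delta^2\le a\le\delta^{-1}$. The first term on the right has mean $\theta$. Hence $\xi_i=\varphi_i^\circ-\theta-a_i\Delta_i$ has the stated properties, and the decomposition holds with
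$$B=\tilde E(\omega a\Delta)+\tilde E\{\omega(\varphi-\varphi^\circ)\}.$$

The first term of $B$ lies between $c_0D$ and $CD$, where $c_0=\delta^2\sqrt{v_-}$. In (A.5), use $C\zeta r\sqrt D\le c_0D/2+C^2\zeta^2r^2/(2c_0)$. This proves the bounds on $B$. The risk bounds follow from $E\{\tilde E(\omega\xi)\}^2\le C/n$. ∎

### Proof of Theorem 3

*Step 1: The weights.* Given $\mathcal F_{i-1}$, $X_i$, and $I_i=1$, the score $\varphi_i$ is an increasing function of $Y_i$ with slope at least 1. By (2), $E(S_i\mid\mathcal F_{i-1})\ge\delta^2=1/v_+$. Hence the conditional mean of $\Gamma_i-\Gamma_{i-1}$ is nonpositive when $\Gamma_{i-1}>v_+$. It is nonnegative when $\Gamma_{i-1}<v_-$.

The squared distance to $[v_-,v_+]$ has a 2-Lipschitz derivative. Its expectation at $\Gamma_i$ therefore grows by at most $C/n$ per step, and $E\Gamma_n^2\le C$.

Let $\Psi(0)=0$, and let $\Psi'$ be the projection onto $[v_-,v_+]$. Taylor's formula gives
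$$\big|\Psi(\Gamma_n)-\sqrt n\,\tilde E\{v(1-vS)\}\big|\le\tilde E\{(1-vS)^2\}/2,$$
and $|\Psi(\Gamma_n)|\le v_+|\Gamma_n|$. Consequently,
$$\tilde E(1-vS)=O_p(n^{-1/2}),\qquad \tilde E\{v(1-vS)\}=O_p(n^{-1/2}). \tag{A.6}$$

*Step 2: The variance.* Let $\Omega_n=\{D\le n^{-1/4}\}$ and $e_i=\varphi_i-\theta-\xi_i$. On $\Omega_n$, (A.4) gives $\sigma=o_p(1)$. By (3) and the Cauchy–Schwarz inequality, each arm has
$$\|\varphi-\varphi^\circ\|^2\le C\sigma(\tilde E|R|^4)^{1/2}.$$
Together with $\|\Delta\|^2\le CD$, this shows that $\|e\|=o_p(1)$ on $\Omega_n$.

The running means of $\xi$ have expected squared norm $O(n^{-1}\log n)$. By Hardy's inequality, the running means of $e$ have norm at most $2\|e\|$. Therefore, on $\Omega_n$,
$$\|c-\theta\|=o_p(1),\qquad \|\varphi-c-\xi\|=o_p(1). \tag{A.7}$$

Put $x_i=\omega_i\xi_i/\sqrt n$ and $V_k=\sum_{i\le k}E(x_i^2\mid\mathcal F_{i-1})$. Bounded fourth moments give $V_n-\sum x_i^2=O_p(n^{-1/2})$. By (A.6) and (A.7), $V_n=1+o_p(1)$ on $\Omega_n$.

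*Step 3: Normal approximation.* Let $k^*=\max\{k\le n:V_k\le1\}$. This is a stopping time, because $V_k$ is predictable. With independent standard normal variables $\eta_j$, define
$$Z_n=\sum_{i\le k^*}x_i+\{(1-V_{k^*})/n\}^{1/2}\sum_{j=1}^n\eta_j .$$
This is a sum of martingale differences whose conditional variances add to 1 and whose fourth moments add to $O(1/n)$. By the martingale central limit theorem (Hall and Heyde 1980, chap. 3), $Z_n$ converges in distribution to $N(0,1)$.

Fix $\varepsilon>0$. On $\{|V_n-1|\le\varepsilon\}$, we have $1-V_{k^*}\le\varepsilon+C/n$. On the same event, $\sum_{i>k^*}x_i$ equals $\sum_ix_i1\{1<V_i\le1+\varepsilon\}$, which has second moment at most $\varepsilon+C/n$. Letting $\varepsilon\downarrow0$ shows that $\sum x_i=Z_n+o_p(1)$ on $\Omega_n$.

*Step 4: Conclusion.* By Theorem 2,
$$(\hat\theta-\theta)/\mathrm{se}=\sum x_i+\sqrt nB\ge\sum x_i+C^{-1}\sqrt nD-o_p(1).$$
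On $\Omega_n$ this is at least $Z_n-o_p(1)$. Off $\Omega_n$ it is at least $C^{-1}n^{1/4}-O_p(1)$. Part (a) follows. In part (b), $P(\Omega_n)\to1$ and $\sqrt nB=o_p(1)$, so the ratio equals $Z_n+o_p(1)$. ∎

### Proof of Theorem 4

Assume that $\Lambda>1$, since otherwise $D=0$. Let $\mathcal E(u)=E[\pi(X)\Delta\{X,u(X)\}]$. Then
$$ED\le(n\delta)^{-1}\sum_{k=0}^{n-1}E\,\mathcal E(\hat Q_k), \tag{A.8}$$
and $\mathcal E(\hat Q_0)\le C(\Lambda-1)$.

The functions $\psi_u=I\{\ell(Y,u(X))-\ell(Y,0)\}/(\Lambda-1)$ are bounded by $\delta^{-1}$ and satisfy $|\psi_u-\psi_{u'}|\le|u-u'|$. Let $\mathbb G_k$ be the empirical process of the first $k$ observations. We use two facts about bounded classes with a finite uniform entropy integral (van der Vaart and Wellner 1996, thms. 2.14.1 and 2.5.2). First, $E\sup_u|\mathbb G_k\psi_u|^2\le CJ_{\mathcal Q}^2$. Second, the class is Donsker, so $\mathbb G_k$ is asymptotically equicontinuous.

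By the definition of $\hat Q_k$, for every $u\in\mathcal Q$,
$$\mathcal E(\hat Q_k)\le\mathcal E(u)+(\Lambda-1)\big\{k^{-1}+k^{-1/2}|\mathbb G_k(\psi_{\hat Q_k}-\psi_u)|\big\}. \tag{A.9}$$
The first fact and (A.8) give (a).

For (b), the closure of $\mathcal Q$ in $L_2(P)$ is compact, and $\mathcal E$ is Lipschitz on it. The zero set of $\mathcal E$ in this closure is nonempty. Since $\mathcal E(\hat Q_k)\to0$ in probability, so does the distance from $\hat Q_k$ to that set.

In (A.9), take $u\in\mathcal Q$ within $1/k$ of a point of the zero set nearest to $\hat Q_k$. Then $\mathcal E(u)\le C/k$, and equicontinuity gives $\sqrt k\,\mathcal E(\hat Q_k)=o_p(1)$. This sequence has bounded second moments by the first fact. Hence $E\,\mathcal E(\hat Q_k)=o(k^{-1/2})$, and (A.8) gives (b). ∎

### Proof of Theorem 5

We first show that the fits converge. For a fixed one-member class $\{u\}$, Theorem 1 gives $E\tilde E\{H_1(u)^\top\bar R\}\to0$. For the two types of class, this implies respectively
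$$E\|\pi-p\|^2\le E|u(X)-\pi(X)|+o(1),$$
$$\delta E\|b-g\|^2\le CE|u(X)-b(X)|+C\,ED+o(1).$$
By completeness, both left sides tend to 0.

If $\Lambda>1$, then uniqueness and convexity imply that $\gamma_\varepsilon(X)=\inf_{|q-Q(X)|\ge\varepsilon}\Delta(X,q)$ is almost surely positive. For every $s>0$,
$$E\tilde E\,1\{|q-Q|\ge\varepsilon\}\le P\{\gamma_\varepsilon(X)\le s\}+ED/s .$$
Thus $E\|q-Q\|^2\to0$. If $\Lambda=1$, then $\varphi$ does not depend on $q$. In either case, the bounded conditional second moment of $Y$ gives
$$E\|\varphi-\varphi^*\|^2\to0,\qquad E\|\xi-(\varphi^*-\theta)\|^2\to0. \tag{A.10}$$

Let $V=\operatorname{var}(\varphi^*)$, which is at least $\delta^2$. We have
$$\tilde E\{(1-vV)^2\}=\tilde E\{(1-vV)(1-vS)\}+\tilde E\{v(1-vV)(S-V)\}.$$
The first term is $o_p(1)$ by (A.6). By (A.7) and (A.10), $S$ can be replaced in the second term by $(\varphi^*-\theta)^2$, with error $o_p(1)$. What remains is an average of martingale differences with bounded variances.

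Since $\omega$ is bounded, it follows that $E\|\omega-V^{-1/2}\|^2\to0$. Hence $n\,\mathrm{se}^2\to V$ in probability. Orthogonality of martingale differences and (A.10) give
$$nE\big[\tilde E\{\omega\xi-V^{-1/2}(\varphi^*-\theta)\}\big]^2\to0 .$$
Theorem 2, with $B=o_p(n^{-1/2})$, completes the proof. ∎

### Proof of Theorem 6

For the upper bound, give each of the first two lists mass $1/2$, and let $\mathcal Q$ be the third. Then $r^2\le C\log(Nn)/n$ and $J_{\mathcal Q}\le C\sqrt{\log N'}$. Apply Theorems 2 and 4(a), together with the bounds $D\le C(\Lambda-1)$ and $E|\hat\theta-\theta|\le C$.

The lower bounds use the standard mixture method, in the spirit of Robins and Ritov (1997). Let $X$ be uniform on $[0,1]$, and let $\chi_j(X)=\pm1$ encode its $j$th binary digit. Under $P_0$, let $(T,Y)$ be independent of $X$, with $P_0(T=1)=1/2$. The control outcome is Bernoulli$(1/2)$ throughout.

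Let $dP_j/dP_0=1+\varepsilon\chi_j(X)w(T,Y)$ for $j=1,\ldots,K$, where $E_0w=0$ and $n\varepsilon^2E_0w^2\le\frac12\log K$. The chi-squared divergence of $K^{-1}\sum_jP_j^n$ from $P_0^n$ is
$$\{(1+\varepsilon^2E_0w^2)^n-1\}/K\le(\sqrt K-1)/K\le1/4 .$$
The total variation distance is therefore at most $1/4$. If all the $\theta(P_j)$ are equal and differ from $\theta(P_0)$ by $d$, then every estimator has maximum risk at least $3d/8$.

*The second term.* Take $K=N$ and
$$P_j(T=1,Y=1\mid X)=\tfrac38,\qquad P_j(T=1,Y=0\mid X)=\tfrac18+\tfrac12\varepsilon\chi_j,$$
with the remaining mass on $T=0$. Let $P_0$ correspond to $\varepsilon=0$. Then $E_0w^2=5/2$, and we may take $\varepsilon^2=\min\{1/64,\ \log N/(5n)\}$. Here
$$\pi=\frac{1+\varepsilon\chi_j}2,\qquad m=\frac3{4(1+\varepsilon\chi_j)}\ge\frac23 .$$
Thus $Q\equiv1$, $b=1-(1-m)/\Lambda$, and
$$\theta=\tfrac38+\tfrac12(1-\Lambda^{-1})+\Lambda^{-1}\big(Em-\tfrac38\big),\qquad E_jm=\frac3{4(1-\varepsilon^2)}.$$
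So $d=\theta(P_j)-\theta(P_0)\ge3\varepsilon^2/(4\Lambda)$, and there are $N+1$ possible propensity scores.

Moreover, an upper limit with coverage $1-\alpha$ under every $P_j$ is at least $\theta(P_0)+d$ with $P_0$-probability at least $3/4-\alpha$. For large $N$, $d$ is a constant. This gives the last row of Table 1 for $\alpha<3/4$.

*The third term.* Take $K=N'$, $\pi\equiv1/2$, and $a=(\Lambda^2+1)/2$. Given $T=1$ and $X$, let $Y$ take the values $1,0,-1$ with probabilities
$$1-\tau+\varepsilon\chi_j,\qquad \tau/2-(1+a)\varepsilon\chi_j,\qquad \tau/2+a\varepsilon\chi_j .$$
Here $E_0w^2\le C$. Choose $\varepsilon=C^{-1}\min\{1,(\log N'/n)^{1/2}\}$, with $C$ large enough that the divergence condition holds and $(1+a)\varepsilon\le1/20$.

Under $P_0$, both 0 and 1 are $\tau$-quantiles, and $b$ is a constant $b_0$. Under $P_j$, the quantile is $Q_j=1\{\chi_j=1\}$, and
$$L(X,0)=b_0+\tfrac12\varepsilon\chi_j(\Lambda-\Lambda^{-1}),\qquad L(X,1)=b_0-\tfrac12\varepsilon\chi_j(\Lambda-\Lambda^{-1}).$$
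Thus $b\equiv b_0-\varepsilon(\Lambda-\Lambda^{-1})/2$. The list $\{Q_j\}$ contains a correct quantile under each distribution, including $P_0$. Because $E(TY)$ is unchanged, $d=\varepsilon(\Lambda-\Lambda^{-1})/4\ge\varepsilon(\Lambda-1)/4$.

*The first term.* Take $\pi\equiv1/2$ and a binary $Y$. Compare $m\equiv3/4$ with $m\equiv3/4+1/(8\sqrt n)$. Both have $Q\equiv1$, and $\theta$ differs by $1/(16\sqrt n)$ or more. The chi-squared divergence is $\{1+1/(24n)\}^n-1<1/4$, so the same risk bound applies. ∎

### Proof of Theorem 7

Let $X=(Z_1,Z_2)$ have independent components, with $Z_1$ uniform on $\{-1,0,1\}$ and $Z_2$ uniform on $[-1,1]$. Let $\pi=1/2+Z_1/4$. Independently of $(X,T)$ and of each other, let $Z_3$ be uniform on $[0,1]$, and let $s$ equal 1 with probability $1-\tau$ and $-1$ otherwise. Put
$$Y=Z_1+s(Z_2^2+Z_3+k),$$
where $k=0$ if $(Z_1=0,\ s=1)$ or $(Z_1\ne0,\ s=-1)$, and $k=1$ otherwise. Take $h=(1,\pi,Z_2)^\top$, which has the same span as $(1,Z_1,Z_2)$.

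Let $\hat G$ be Tan's likelihood estimator based on $(\pi,1-\pi)$. By his Theorem 2, for each bounded $\psi(X,Y)$ the integral $\int\psi\,d\hat G$ agrees to order $o_p(n^{-1/2})$ with $\tilde E(T\psi/\pi)$ minus the optimal control variate term. In particular, $\int\psi\,d(\hat G-H)=O_p(n^{-1/2})$. The control variate term vanishes if $E(\psi\mid T=1,X)=0$.

*The population problem.* The function $\lambda^*=\Lambda^s$, where $s=\operatorname{sign}(Y-Z_1)$, has conditional mean 1 and is therefore feasible. For any feasible $\lambda$,
$$\int y\lambda\,dH=\int\{z_1+\lambda(y-z_1)\}\,dH\le\int\ell(y,z_1)\,dH,$$
with equality exactly when $\lambda=\lambda^*$ almost everywhere. So $\lambda^*$ is the unique solution.

The dual criterion $\int\ell(y,\beta^\top h)\,dH$ is minimized exactly when $\beta^\top h$ is almost surely a conditional $\tau$-quantile. Write $\beta^\top h=Z_1+a_0+a_1Z_1+a_2Z_2$. The quantile property requires, for all $|z|\le1$,
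$$a_0+a_2z\le z^2,\qquad a_0\pm a_1+a_2z\ge-z^2 .$$
Setting $z=0$ gives $a_0=a_1=0$, and then $a_2=0$. So the dual minimizer is also unique.

*The sample problem.* By linear programming duality, $\int\ell(y,\beta^\top h)\,d\hat G$ has a minimizer $\hat\beta$. Every primal solution $\hat\lambda$ equals $\Lambda$ where $Y>\hat\beta^\top h$ and $\Lambda^{-1}$ where $Y<\hat\beta^\top h$. The sample criterion is convex and converges pointwise in probability to a function with a unique minimizer. Hence
$$d_n=\sup_x|\hat\beta^\top h(x)-z_1|=o_p(1).$$

A unit with $\hat\lambda\ne\lambda^*$ has $|Y-Z_1|\le d_n$, and so $|Z_2|\le\sqrt{d_n}$. Let $M_n=\int|\hat\lambda-\lambda^*|\,d\hat G$. The constraint on $Z_2$ gives
$$\Big|\int z_2(1-\lambda^*)\,d\hat G\Big|=\Big|\int z_2(\hat\lambda-\lambda^*)\,d\hat G\Big|\le\sqrt{d_n}\,M_n .$$
The function $z_2(1-\lambda^*)$ has conditional mean 0 and positive variance. After multiplication by $\sqrt n$, the left side therefore converges in distribution to the absolute value of a nondegenerate normal variable. It follows that $\sqrt nM_n\to\infty$ in probability.

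Suppose that $d_n\le1/8$, and consider a unit with $\hat\lambda\ne\lambda^*$. It has $k=0$. Thus either $s=1$ and $|Y|\le1/8$, or $s=-1$ and $|Y|\ge7/8$. In both cases $-s(2Y^2-1)\ge1/2$. Since $\hat\lambda-\lambda^*$ has the sign of $-s$,
$$\int(2y^2-1)\hat\lambda\,d\hat G-\int(2y^2-1)\lambda^*\,dH\ge M_n/2-O_p(n^{-1/2}).$$
Both measures have total mass 1, which proves the first claim. For the second claim, the differences $\hat\lambda-\lambda^*$ acquire a factor $1-\pi\ge1/4$, and the constraints again give total mass 1. The same inequality holds with $M_n/8$ in place of $M_n/2$. ∎

## REFERENCES

Benkeser, D., Carone, M., van der Laan, M. J., and Gilbert, P. B. (2017), "Doubly Robust Nonparametric Inference on the Average Treatment Effect," *Biometrika*, 104, 863–880.

Cao, W., Tsiatis, A. A., and Davidian, M. (2009), "Improving Efficiency and Robustness of the Doubly Robust Estimator for a Population Mean With Incomplete Data," *Biometrika*, 96, 723–734.

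Dorn, J., and Guo, K. (2023), "Sharp Sensitivity Analysis for Inverse Propensity Weighting via Quantile Balancing," *Journal of the American Statistical Association*, 118, 2645–2657.

Dorn, J., Guo, K., and Kallus, N. (2025), "Doubly-Valid/Doubly-Sharp Sensitivity Analysis for Causal Inference With Unmeasured Confounding," *Journal of the American Statistical Association*, 120, 331–342.

Farina, G., and Perdomo, J. C. (2026), "An Efficient Black-Box Reduction From Online Learning to Multicalibration, and a New Route to Φ-Regret Minimization," arXiv:2604.19592.

Gaillard, P., and Gerchinovitz, S. (2015), "A Chaining Algorithm for Online Nonparametric Regression," in *Proceedings of the 28th Conference on Learning Theory*.

Gu, Y. (2026), "Optimal Use of a Black-Box Learner in Semiparametric Estimation," arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026), "Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation," arXiv:2606.06368.

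Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Han, P., and Wang, L. (2013), "Estimation With Missing Data: Beyond Double Robustness," *Biometrika*, 100, 417–430.

Hu, H., and Simchi-Levi, D. (2026), "Sharp Structure-Agnostic Minimax Risk for Partial Linear Models," arXiv:2609.07997.

Koolen, W. M., and van Erven, T. (2015), "Second-Order Quantile Methods for Experts and Combinatorial Games," in *Proceedings of the 28th Conference on Learning Theory*.

Luedtke, A. R., and van der Laan, M. J. (2016), "Statistical Inference for the Mean Outcome Under a Possibly Non-Unique Optimal Treatment Strategy," *The Annals of Statistics*, 44, 713–742.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semiparametric Models," *Statistics in Medicine*, 16, 285–319.

Tan, Z. (2006), "A Distributional Approach for Causal Inference Using Propensity Scores," *Journal of the American Statistical Association*, 101, 1619–1637.

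——— (2010), "Bounded, Efficient and Doubly Robust Estimation With Inverse Weighting," *Biometrika*, 97, 661–682.

——— (2024), "Model-Assisted Sensitivity Analysis for Treatment Effects Under Unmeasured Confounding via Regularized Calibrated Estimation," *Journal of the Royal Statistical Society*, Ser. B, 86, 1339–1363.

van der Laan, L., Luedtke, A., and Carone, M. (2024), "Doubly Robust Inference via Calibration," arXiv:2411.02771.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Vermeulen, K., and Vansteelandt, S. (2015), "Bias-Reduced Doubly Robust Estimation," *Journal of the American Statistical Association*, 110, 1024–1036.

Vovk, V., Takemura, A., and Shafer, G. (2005), "Defensive Forecasting," in *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*.

Zhao, Q., Small, D. S., and Bhattacharya, B. B. (2019), "Sensitivity Analysis for Inverse Probability Weighting Estimators via the Percentile Bootstrap," *Journal of the Royal Statistical Society*, Ser. B, 81, 735–761.
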